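\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\var}{\mathrm{VaR}}
\newcommand{\es}{\mathrm{ES}}
\newcommand{\covar}{\mathrm{CoVaR}}
\newcommand{\coes}{\mathrm{CoES}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp Joint Bounds for CoVaR and CoES of Index Constituents under Conditionally Increasing Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
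\maketitle

\begin{abstract}
CoVaR, CoES and the Ledford--Tawn coefficient of tail dependence are usually studied for one constituent of an index at a time. We ask how weakly all the constituents can depend on the index simultaneously. Suppose that the index loss is a nondecreasing function of $d$ constituent losses, that these are independent or, more generally, conditionally increasing in sequence, and that all $d+1$ losses have continuous distributions. We prove that, at every level $\tau\ge 1/2$, the CoVaR adjustment factors satisfy $\prod_i\xi_i(\tau)\le 1-\tau$ and the finite-level coefficients of tail dependence satisfy $\sum_i(2-1/\eta_i(\tau))\ge1$. Both bounds are attained for every $d$, and the threshold $1/2$ cannot be lowered. Under the same assumptions we find the best dimension-free constants at all other levels, extend the first bound to CoES, and determine all possible limiting vectors $(\eta_1,\dots,\eta_d)$. A price index with independent Pareto log-losses attains both bounds asymptotically. Association alone is not enough: in a common-shock model with four constituents, every adjustment factor tends to one.
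\end{abstract}

\section{Introduction}\label{sec:intro}

Measures of systemic risk describe how the losses of a firm change when the system around it is in distress. Let $X_1,\dots,X_d$ be the losses of the firms and $Y$ the loss of the system. Write $F$ for a distribution function, $\overline F=1-F$, and $\var_Y(\tau)=\inf\{y:F_Y(y)\ge\tau\}$. The CoVaR of \citet{AB2016}, in the form given to it by \citet{GE2013}, is the smallest solution of
\begin{equation}\label{eq:covar}
\bP\big(X_i\ge\covar_{X_i|Y}(\tau)\mid Y\ge\var_Y(\tau)\big)=1-\tau,
\end{equation}
and the corresponding expected shortfall is
\begin{equation}\label{eq:coes}
\coes_{X_i|Y}(\tau)=\bE\big[X_i\mid X_i\ge\covar_{X_i|Y}(\tau),\,Y\ge\var_Y(\tau)\big].
\end{equation}
\citet{NZZ2022} separated the effect of dependence from that of the margin by means of the \emph{adjustment factor} $\xi_i(\tau)=\overline F_{X_i}(\covar_{X_i|Y}(\tau))/(1-\tau)$, for which
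\[
\covar_{X_i|Y}(\tau)=\var_{X_i}\big(1-(1-\tau)\xi_i(\tau)\big).
\]
It equals one if $X_i$ and $Y$ are independent, and smaller values indicate greater exposure to the system.

A second summary of exposure is the coefficient of tail dependence $\eta_i$ of \citet{LT1996,LT1997}, defined through
\begin{equation}\label{eq:LT}
\lim_{t\to\infty}t^{1/\eta_i}\,\bP\big(\overline F_{X_i}(X_i)\le x/t,\ \overline F_Y(Y)\le y/t\big)=C_i(x,y)\in(0,\infty),\qquad x,y>0.
\end{equation}
Independence gives $\eta_i=1/2$, and $\eta_i\in(1/2,1)$ describes asymptotic independence with positive association. Following \citet{CHT1999}, we also use the finite-level version
\begin{equation}\label{eq:eta}
\eta_i(\tau)=\frac{\log(1-\tau)}{\log\bP\big(X_i\ge\var_{X_i}(\tau),\,Y\ge\var_Y(\tau)\big)},
\end{equation}
which needs no tail model and converges to $\eta_i$ as $\tau\uparrow1$ whenever \eqref{eq:LT} holds.

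Systemic risk under asymptotic independence has been studied by \citet{CM2020} for the marginal expected shortfall, and by \citet{Zhong2026} and \citet{WLL2026} for CoVaR. The extrapolation of \citet{Zhong2026} is based on the relation $\xi_i(\tau)\asymp(1-\tau)^{2-1/\eta_i}$, for limits $C_i$ with positive slope in $x$ at $(0,1)$. That paper applies it to twelve constituents of the S\&P500 Index and finds each of them asymptotically independent of the index. Each pair $(X_i,Y)$ is treated there as a separate bivariate problem. However, $Y$ is computed from the constituents, so a crash of the index has to come from somewhere. This suggests the question of the present paper:
\begin{quote}
\emph{How weakly can all the constituents of an index depend on it at the same time? In particular, which vectors $(\eta_1,\dots,\eta_d)$ are possible?}
\end{quote}

We have not found this question in the literature. \citet{EHW2016} characterize matrices of tail-dependence coefficients, but those coefficients vanish under asymptotic independence. \citet{DF2023} compute growth rates of CoVaR for linear aggregates under particular copulas. Mathematically, the closest results are the inequality of \citet{LW1949}, the isoperimetric inequalities of \citet{Bobkov1996,Bobkov1997}, and the influence theorems of \citet{BKKKL1992}, \citet{GG2006} and \citet{Keller2011}. These concern projections, boundaries or fibres of a set. The quantities in \eqref{eq:covar} and \eqref{eq:eta} depend instead on the part of the set that lies in a slab of positive thickness.

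Our main result is the following. Let $Y$ be any nondecreasing function of $(X_1,\dots,X_d)$, let the constituents be conditionally increasing in sequence, and let all the losses have continuous distributions. Then
\begin{equation}\label{eq:main}
\prod_{i=1}^d\xi_i(\tau)\le1-\tau
\qquad\text{and}\qquad
\sum_{i=1}^d\Big(2-\frac1{\eta_i(\tau)}\Big)\ge1
\qquad\text{for all }\tau\in[1/2,1).
\end{equation}
Thus the exponents $2-1/\eta_i$ that govern the extrapolation add up to at least one. There is no error term and no constant depending on $d$. Within this class of systems, we show that \eqref{eq:main} is attained, find the best constants for $\tau<1/2$, extend the first bound to CoES and to unequal levels, and prove that the second bound is the only constraint on a limit $(\eta_1,\dots,\eta_d)\in[1/2,1]^d$. We also show by examples that the dependence assumption cannot be weakened to association.

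The proofs borrow two ideas. The tensorization argument in Lemma~\ref{lem:tensor} is that of \citet{Bobkov1996,Bobkov1997}; for the function $-s\log s$ the inequality goes back to \citet{BEM1966}. The comparison of dependent variables with independent uniform ones in Lemma~\ref{lem:compare} is modelled on \citet{GG2006}. To obtain exact constants we combine these with a volume-preserving reduction to binary systems and a concave profile adapted to the risk level.

Section~\ref{sec:meth} gives the setting and the results. Section~\ref{sec:models} works out four models that show their sharpness, and Section~\ref{sec:concl} concludes. The remaining proofs are in the Supplementary Material at the end of the paper.

\section{Methodologies}\label{sec:meth}

Put $U_i=\overline F_{X_i}(X_i)$, $U=(U_1,\dots,U_d)$ and $V=\overline F_Y(Y)$. For a level $\tau\in(0,1)$ we write throughout
\[
p=1-\tau,\qquad D=\{Y\ge\var_Y(\tau)\},\qquad H_i(u)=\bP(U_i\le u,\,D).
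\]

\begin{assumption}\label{ass:basic}
~
\begin{itemize}
\item[(a)] $Y=\Lambda(X_1,\dots,X_d)$, where $\Lambda:\bbR^d\to\bbR$ is Borel and nondecreasing in each coordinate. The distribution functions $F_{X_1},\dots,F_{X_d}$ and $F_Y$ are continuous.
\item[(b)] In some ordering, the constituents are \emph{conditionally increasing in sequence}. That is, for $i=2,\dots,d$, there is a regular conditional distribution function $\Gamma_i(u\mid w)$ of $U_i$ given $(U_1,\dots,U_{i-1})=w$ that is nonincreasing in $w\in[0,1]^{i-1}$ for every $u\in[0,1]$.
\end{itemize}
\end{assumption}

Part (a) allows sums with positive weights, order statistics and the log-loss of a price index. It gives $\bP(D)=p$. Part (b) holds for independent constituents, and for constituents with a positive density that is multivariate totally positive of order two \citep{KR1980}. The latter class contains the Gaussian copulas whose inverse correlation matrix has nonpositive off-diagonal entries, such as one-factor models with nonnegative loadings. Nothing is assumed about the tails.

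The optimal constants are expressed through
\begin{equation}\label{eq:M}
M(p,q)=\max\Big\{p,\ (1-p)^{\frac{(1-p)(1-q)}{pq}}\Big\},\qquad p,q\in(0,1).
\end{equation}
We call $A\subset[0,1]^d$ a \emph{down-set} if $z\in A$ and $0\le z'\le z$ coordinatewise imply $z'\in A$, and we write $|A|$ for its volume. The geometric core of the paper is the following inequality.

\begin{proposition}\label{pro:slab}
We have $M(p,p)=p$ if and only if $p\le1/2$. Every Borel down-set $A\subset[0,1]^d$ of volume $p\in(0,1)$ satisfies
\begin{equation}\label{eq:slab}
\prod_{i=1}^d\frac{|A\cap\{z_i\le p\}|}{p^2}\ge\frac1{M(p,p)}.
\end{equation}
\end{proposition}

For $p\le1/2$, this reads $\prod_i p^{-1}|A\cap\{z_i\le p\}|\ge|A|^{d-1}$. The $i$-th factor is at most the volume of the projection of $A$ along the $i$-th axis. For such down-sets, \eqref{eq:slab} therefore strengthens the Loomis--Whitney inequality with no loss in the constant.

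\subsection{Bounds for the coefficients of tail dependence}\label{sec:eta}

By \eqref{eq:eta},
\begin{equation}\label{eq:etaH}
2-\frac1{\eta_i(\tau)}=\frac{\log\big(H_i(p)/p^2\big)}{\log(1/p)}.
\end{equation}
Proposition~\ref{pro:slab} bounds the sum of these quantities when the constituents are independent, and the same bound holds under Assumption~\ref{ass:basic}.

\begin{theorem}\label{th:eta}
Under Assumption~\ref{ass:basic}, for every $\tau\in(0,1)$ we have $\eta_i(\tau)\in[1/2,1]$ and
\begin{equation}\label{eq:sumrule}
\sum_{i=1}^d\Big(2-\frac1{\eta_i(\tau)}\Big)\ge
\begin{cases}
1, & \tau\ge1/2,\\[4pt]
\dfrac{\tau^2\log\tau}{(1-\tau)^2\log(1-\tau)}, & \tau<1/2.
\end{cases}
\end{equation}
For $\tau\ge1/2$, equality is attained for every $d$. For $\tau<1/2$, the right-hand side is less than one, and it is the infimum of the left-hand side over all $d$ and all systems satisfying Assumption~\ref{ass:basic}.
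\end{theorem}

In particular, $\max_i\eta_i(\tau)\ge d/(2d-1)$ for $\tau\ge1/2$. The next theorem shows that there is no further constraint in the limit.

\begin{theorem}\label{th:compatible}
Let $(\eta_1,\dots,\eta_d)\in(0,1]^d$. There is a system satisfying Assumption~\ref{ass:basic} with $\lim_{\tau\uparrow1}\eta_i(\tau)=\eta_i$ for all $i$ if and only if
\begin{equation}\label{eq:region}
\min_i\eta_i\ge\frac12\qquad\text{and}\qquad\sum_{i=1}^d\Big(2-\frac1{\eta_i}\Big)\ge1.
\end{equation}
The constituents can then be taken independent, with any prescribed continuous margins. They and $\Lambda$ can moreover be chosen so that, for every $i$ with $\eta_i<1$, the limit \eqref{eq:LT} exists and, for some $c_i>0$,
\[
C_i(x,y)=c_i\,x\,y^{1/\eta_i-1},\qquad \xi_i(\tau)\sim c_i^{-1}(1-\tau)^{2-1/\eta_i}\quad\text{as }\tau\uparrow1.
\]
\end{theorem}

\begin{remark}
The sums run over all constituents of the system. Since the terms are nonnegative, a subset of the constituents can confirm the inequality but cannot violate it. The twelve estimates of $\eta_i$ in \citet{Zhong2026} all exceed $0.79$, so they satisfy \eqref{eq:region} with a wide margin. The constraint is most restrictive for systems with few constituents.
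\end{remark}

\subsection{Bounds for CoVaR and CoES}\label{sec:covar}

We now allow the quantile level $\alpha$ to differ from the distress level $\tau$, and write $q=1-\alpha$. Let $\covar_{X_i|Y}(\tau,\alpha)$ be the smallest solution of \eqref{eq:covar} with $1-\alpha$ on the right-hand side, and define $\coes_{X_i|Y}(\tau,\alpha)$ from it as in \eqref{eq:coes}. The adjustment factor $\xi_i(\tau,\alpha)=\overline F_{X_i}(\covar_{X_i|Y}(\tau,\alpha))/q$ satisfies
\begin{equation}\label{eq:xiH}
H_i\big(q\,\xi_i(\tau,\alpha)\big)=pq.
\end{equation}
Finally, let $\es_{X_i}(\alpha)=(1-\alpha)^{-1}\int_\alpha^1\var_{X_i}(s)\,ds$.

\begin{theorem}\label{th:covar}
Let Assumption~\ref{ass:basic} hold, and let $\tau,\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] There are $\zeta_1,\dots,\zeta_d\in(0,1]$ with $\prod_i\zeta_i\le M(p,q)$ such that, for all $i$, we have $\xi_i(\tau,\alpha)\le\zeta_i$ and
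\[
\covar_{X_i|Y}(\tau,\alpha)\ge\var_{X_i}(1-q\zeta_i),\qquad
\coes_{X_i|Y}(\tau,\alpha)\ge\es_{X_i}(1-q\zeta_i),
\]
the last inequality provided that $\bE X_i^+<\infty$. In particular, $\prod_i\xi_i(\tau)\le1-\tau$ for $\tau\ge1/2$.
\item[(b)] The supremum of $\prod_i\xi_i(\tau,\alpha)$ over all $d$ and all systems satisfying Assumption~\ref{ass:basic} is $M(p,q)$. If $M(p,q)=p$, it is attained for every $d$.
\item[(c)] Suppose that the constituents are independent and $M(p,q)=p$. Then $\prod_i\xi_i(\tau,\alpha)=p$ if and only if $D=\bigcap_i\{U_i\le a_i\}$ almost surely, for some $a_1,\dots,a_d\in(0,1]$.
\end{itemize}
\end{theorem}

For Pareto margins $\overline F_{X_i}(x)=x^{-1/\gamma_i}$, $x\ge1$, with $\gamma_i\in(0,1)$, part (a) gives, for all $\tau\ge1/2$,
\[
\prod_{i=1}^d\left(\frac{\covar_{X_i|Y}(\tau)}{\var_{X_i}(\tau)}\right)^{1/\gamma_i}\ge\frac1{1-\tau},
\qquad
\prod_{i=1}^d\left(\frac{\coes_{X_i|Y}(\tau)}{\es_{X_i}(\tau)}\right)^{1/\gamma_i}\ge\frac1{1-\tau}.
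\]
A change in the aggregation rule $\Lambda$ can move exposure from one firm to another, but it cannot bring these products below $1/(1-\tau)$.

\subsection{Bounds under weaker dependence}\label{sec:weak}

The constituents are \emph{positively upper orthant dependent} if
\begin{equation}\label{eq:puod}
\bP(U_1\le u_1,\dots,U_d\le u_d)\ge u_1\cdots u_d,\qquad u\in[0,1]^d.
\end{equation}
This holds for associated random variables, and hence for nondecreasing functions of independent factors \citep{EPW1967}.

\begin{proposition}\label{pro:weak}
Let Assumption~\ref{ass:basic} (a) and \eqref{eq:puod} hold.
\begin{itemize}
\item[(a)] If $u\mapsto\bP(D\mid U_i\le u)$ is nonincreasing for each $i$, then
\[
\prod_{i=1}^d\xi_i(\tau)\le(2d)^d\,p,\qquad
\sum_{i=1}^d\Big(2-\frac1{\eta_i(\tau)}\Big)\ge1-\frac{d\log(2d)}{\log(1/p)}.
\]
\item[(b)] If $d=2$ and the limits $\eta_i=\lim_{\tau\uparrow1}\eta_i(\tau)$ exist, then $\eta_1(1+\eta_2)\ge1$ and $\eta_2(1+\eta_1)\ge1$. In particular, $\max(\eta_1,\eta_2)\ge(\sqrt5-1)/2$.
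\end{itemize}
\end{proposition}

Part (a) is elementary. It extends the limiting sum rule to a wider class, although its bounds are informative only when $p<(2d)^{-d}$. The constant $(\sqrt5-1)/2\approx0.618$ in part (b) is smaller than the value $2/3$ given by Theorem~\ref{th:eta}. Model 4 below shows that it is optimal for associated constituents, and that no bound above $1/2$ holds for associated constituents when $d\ge3$.

\section{Model Study}\label{sec:models}

All calculations in this section are analytic. Models 1--3 satisfy Assumption~\ref{ass:basic}, and Models 1 and 3 give the sharpness statements of Theorems~\ref{th:eta} and \ref{th:covar}. Model 4 satisfies Assumption~\ref{ass:basic} (a) and has associated constituents.

\begin{itemize}
\item \textbf{Model 1 (minimum).} Let the $X_i$ be independent with $\overline F_{X_i}(x)=x^{-1/\gamma_i}$ for $x\ge1$, and let $Y=\min_iX_i$. Put $1/\gamma=\sum_i1/\gamma_i$ and $\theta_i=\gamma/\gamma_i$, so that $\sum_i\theta_i=1$. Then $\{V\le v\}=\bigcap_j\{U_j\le v^{\theta_j}\}$, and $(U_i,V)$ has the Marshall--Olkin copula
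\[
\bP(U_i\le u,\,V\le v)=\min\{v,\ uv^{1-\theta_i}\}.
\]
Hence $2-1/\eta_i(\tau)=\theta_i$ and $\xi_i(\tau,\alpha)=p^{\theta_i}$ at all levels. The sum in \eqref{eq:sumrule} is $1$, and the product of the adjustment factors is $p$.

\item \textbf{Model 2 (price index).} Take the constituents of Model 1, with $d\ge2$, and regard them as negative log-returns. For weights $w_i>0$ with sum one, the negative log-return of the index is
\begin{equation}\label{eq:index}
Y=-\log\sum_{i=1}^dw_ie^{-X_i}.
\end{equation}
With $m=\min_iX_i$ and $c_0=\max_i\log(1/w_i)$, we have
\begin{equation}\label{eq:sandwich}
\{m\ge t\}\subset\{Y\ge t\}\subset\{m\ge t-c_0\}.
\end{equation}
Thus $\var_Y(1-v)=v^{-\gamma}+O(1)$. If $v\downarrow0$ and $u=O(v)$, this is eventually smaller than $\var_{X_i}(1-u)=u^{-\gamma_i}$, and \eqref{eq:sandwich} gives $\bP(U_i\le u,V\le v)\sim uv^{1-\theta_i}$. It follows that
\[
C_i(x,y)=xy^{1-\theta_i},\qquad\eta_i=\frac1{2-\theta_i}\in(1/2,1),\qquad\xi_i(\tau)\sim(1-\tau)^{\theta_i}.
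\]
Every constituent is heavy-tailed and asymptotically independent of the index, and both bounds in \eqref{eq:main} are attained asymptotically as $\tau\uparrow1$.

\item \textbf{Model 3 (maximum).} Let the $X_i$ be independent with a common continuous law, and let $Y=\max_iX_i$. Then $D=\bigcup_j\{U_j\le a\}$ almost surely, where $(1-a)^d=1-p$, and
\[
H_i(u)=pu+\frac{(1-p)\,a\,(1-u)}{1-a},\qquad u\ge a.
\]
Fix $p,q$ and let $d\to\infty$. Then $da\to-\log(1-p)$, and \eqref{eq:xiH} gives $\xi_i(\tau,\alpha)\to1$ and
\[
d\big(1-\xi_i(\tau,\alpha)\big)\to\frac{(1-p)(1-q)}{pq}\log\frac1{1-p},
\qquad
d\log\frac{H_i(p)}{p^2}\to\frac{(1-p)^2}{p^2}\log\frac1{1-p}.
\]
So $\prod_i\xi_i(\tau,\alpha)$ tends to the second entry in \eqref{eq:M}. By \eqref{eq:etaH}, the sum in \eqref{eq:sumrule} tends to the expression in its second line.

\item \textbf{Model 4 (common shock).} Let $W_0,\dots,W_d$ be independent, with $\bP(W_0>x)=x^{-k}$ and $\bP(W_i>x)=x^{-1}$ for $i\ge1$ and $x\ge1$, where $1<k<d$. Put $X_i=\max(W_0,W_i)$, and let $Y$ be the index \eqref{eq:index}. Its law is continuous, because adding a constant to all the $W_j$ adds the same constant to $Y$. We have $\overline F_{X_i}(x)\sim x^{-1}$ and $\bP(m>t)\sim t^{-k}$. Splitting according to the value of $W_0$ gives, for $x>t\ge1$,
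\[
\bP(X_i>x,\,m>t)=x^{-k}+x^{-1}\big\{t^{-k}-x^{-k}+(1-t^{-k})t^{1-d}\big\}.
\]
By \eqref{eq:sandwich}, when $u\asymp v\downarrow0$,
\[
\bP(U_i\le u,\,V\le v)\sim u^k+uv+uv^{(d-1)/k},
\qquad\text{so}\qquad
\frac1{\eta_i}=\min\Big\{k,\ 2,\ 1+\frac{d-1}k\Big\}.
\]
For $d=2$ and $k=(1+\sqrt5)/2$, both coefficients equal $(\sqrt5-1)/2$. For $d\ge3$ and $k=2$, all of them equal $1/2$. For $d\ge4$ and $k=5/2$, we even have $C_i(x,y)=xy$. Then $H_i(xp)/p^2\to x$ for every $x>0$, so that, for \emph{every} constituent,
\[
\xi_i(\tau)\to1\qquad\text{and}\qquad\covar_{X_i|Y}(\tau)\sim\var_{X_i}(\tau)\qquad\text{as }\tau\uparrow1.
\]
\end{itemize}

In the last case, crashes of the index come from the common shock, while the extreme losses of each firm come from its own, heavier shock. To first order, none of the $d$ CoVaRs registers the source of systemic risk. Theorem~\ref{th:covar} shows that this cannot happen under Assumption~\ref{ass:basic}.

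\begin{remark}
\citet{Zhong2026} also writes CoES as $(1-\tau)^{-1}\int_\tau^1\covar_{X_i|Y}(s)\,ds$. This integral moves the distress level and in general differs from \eqref{eq:coes}. In Model 1 with $\gamma_i(1+\theta_i)<1$, its ratio to CoVaR is $1/(1-\gamma_i(1+\theta_i))$, whereas the ratio for \eqref{eq:coes} is $1/(1-\gamma_i)$. Our results concern \eqref{eq:coes}.
\end{remark}

\section{Conclusion}\label{sec:concl}

When an index is a nondecreasing function of conditionally increasing constituents, and all the losses have continuous laws, the bivariate measures of systemic risk are linked by the exact inequalities \eqref{eq:main}. In the limit, the sum rule is the only joint constraint on coefficients in $[1/2,1]$. Two questions remain open. We do not know whether \eqref{eq:main} holds with its exact constants under the hypotheses of Proposition~\ref{pro:weak} (a), and we have not determined the best constants for fixed $d$ when $\tau<1/2$.

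\section*{Supplementary Material}

This part contains the proofs of the results in Section~\ref{sec:meth}.

\appendix

\section{Inequalities on the unit cube}

For a Borel down-set $A\subset[0,1]^d$ of volume $p\in(0,1)$, write
\[
G_i(u)=G_i^A(u)=|A\cap\{z_i\le u\}|.
\]
Each fibre of $A$ in direction $i$ is empty or an interval starting at $0$. If $L_i=L_i(z_{-i})$ is its length, then
\begin{equation}\label{eq:fibre}
G_i(u)=\int\min(u,L_i)\,dz_{-i}.
\end{equation}
So $G_i$ is concave, nondecreasing and $1$-Lipschitz, with $G_i(0)=0$ and $G_i(1)=p$. In particular $G_i(u)\ge pu$, and $G_i$ is strictly increasing until it reaches $p$.

\subsection{Reduction to binary sets}

A \emph{grid set} is a down-set obtained by cutting each axis into finitely many intervals and taking a union of the resulting cells. Every Borel down-set $A$ contains grid sets $A_N$ with
\begin{equation}\label{eq:approx}
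|A\setminus A_N|\le d/N.
\end{equation}
Indeed, let $A_N$ be the union of the half-open cells of side $1/N$ that are contained in $A$. The cells form at most $dN^{d-1}$ chains in the direction $(1,\dots,1)$. On each chain, at most one cell meets $A$ without being contained in it. This proves \eqref{eq:approx}, and hence $G_i^{A_N}\to G_i^A$ uniformly.

A grid set is \emph{binary} if its indicator equals $f(\one\{z_1\le a_1\},\dots,\one\{z_d\le a_d\})$ almost everywhere, where $a_i\in(0,1)$ and $f:\{0,1\}^d\to\{0,1\}$ is nondecreasing. Let $\delta_i\ge0$ be the increase in the mean of $f$ when its $i$-th argument is switched from $0$ to $1$. The two conditional means are $p-a_i\delta_i$ and $p+(1-a_i)\delta_i$, and they lie in $[0,1]$. Therefore
\begin{equation}\label{eq:binary}
G_i(u)=pu+\delta_i\big(\min(a_i,u)-a_iu\big),
\qquad
0\le\delta_i\le\min\Big\{\frac p{a_i},\ \frac{1-p}{1-a_i}\Big\}.
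\end{equation}

\begin{lemma}\label{lem:reduce}
Let $A$ be a grid set of volume $p$. There are finitely many binary sets $A^{(k)}$, each of volume exactly $p$, and weights $\pi_k\ge0$ with sum one, such that
\[
G_i^A(u)\ge\sum_k\pi_k\,G_i^{A^{(k)}}(u)\qquad\text{for all }i\text{ and all }u\in[0,1].
\]
\end{lemma}

\begin{proof}
Let the consecutive intervals on the first axis have lengths $\ell_1,\dots,\ell_N$. Let $S_1\supset\dots\supset S_N$ be the corresponding slices of $A$, with $(d-1)$-dimensional volumes $g_1\ge\dots\ge g_N$. Consider the polytope
\[
\Pi=\Big\{\ell'\in[0,1]^N:\ \sum_n\ell'_n=1,\ \sum_n\ell'_ng_n=p\Big\}.
\]
For $\ell'\in\Pi$, let $A(\ell')$ be the grid set with the same slices, in the same order, over intervals of lengths $\ell'_1,\dots,\ell'_N$. Its volume is $p$. For $i\ge2$, $G_i^{A(\ell')}(u)$ is linear in $\ell'$. For $i=1$, with $g_{N+1}=0$,
\[
G_1^{A(\ell')}(u)=\sum_{n=1}^N(g_n-g_{n+1})\min(u,\ \ell'_1+\dots+\ell'_n),
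\]
which is concave in $\ell'$. Write $\ell$ as a convex combination of vertices of $\Pi$. Each vertex has at most two nonzero entries, because $\Pi$ is cut out of the nonnegative orthant by two equations. We obtain the required inequality for sets that have at most two intervals on the first axis and unchanged partitions of the other axes. Now apply the same step to axes $2,\dots,d$ in turn. If only one interval remains on axis $i$, take $a_i=1/2$ and let $f$ ignore that coordinate.
\end{proof}

\subsection{A family of concave profiles}

Let $h(s)=-s\log s$ with $h(0)=0$. For $K>0$, define
\[
I_K(s)=\min\{h(s),\ K\,h(1-s)\},\qquad s\in[0,1].
\]
This function is continuous and concave, and it vanishes at $0$ and $1$.

\begin{lemma}\label{lem:tensor}
For every $K>0$ and every binary set of volume $p$,
\[
I_K(p)\le\sum_{i=1}^d\delta_i\,I_K(a_i).
\]
\end{lemma}

\begin{proof}
Write $I=I_K$. The ratio
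\[
R(s)=\frac{h(1-s)}{h(s)}=\frac{\sum_{n\ge1}s^{n-1}/n}{\sum_{n\ge1}(1-s)^{n-1}/n}
\]
is increasing on $(0,1)$, and $I=h\cdot\min(1,KR)$. Since $h(xy)=xh(y)+yh(x)$ and $xy\le\min(x,y)$, we get
\begin{equation}\label{eq:and}
I(xy)\le xI(y)+yI(x),\qquad x,y\in[0,1].
\end{equation}
The function $s\mapsto I_K(1-s)=KI_{1/K}(s)$ therefore satisfies \eqref{eq:and} as well.

We claim that, for $0\le a\le b\le1$ and $0<c<1$,
\begin{equation}\label{eq:twopoint}
I\big((1-c)a+cb\big)\le(1-c)I(a)+cI(b)+(b-a)I(c).
\end{equation}
Fix $c$ and $s=(1-c)a+cb$. The admissible pairs $(a,b)$ form a segment, on which the right-hand side is concave. It is thus enough to check the endpoints. At $a=b$ there is equality. At the other endpoint, $a=0$ or $b=1$. If $a=0$, then \eqref{eq:twopoint} is \eqref{eq:and}. If $b=1$, then $1-s=(1-c)(1-a)$, and \eqref{eq:twopoint} is \eqref{eq:and} for the function $I(1-\cdot)$.

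The lemma, for all $p\in[0,1]$, now follows by induction on $d$. For $d=0$ we have $p\in\{0,1\}$, and both sides vanish. For the induction step, use \eqref{eq:twopoint} with $c=a_d$ and with $a,b$ the means of $f(\cdot,0)$ and $f(\cdot,1)$, so that $b-a=\delta_d$. Then apply the induction hypothesis to $I(a)$ and $I(b)$. For $i<d$, $\delta_i$ is the average, with weights $1-c$ and $c$, of the corresponding quantities for $f(\cdot,0)$ and $f(\cdot,1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:slab}}

\emph{Step 1: the constant.} Put
\[
r_1=\frac{\log p}{\log(1-p)},\qquad r_2=\frac{(1-p)^2}{p^2},\qquad r=\min(r_1,r_2),\qquad x_0=\frac p{1-p},
\]
so that $M(p,p)=(1-p)^r$. The functions $(1+x)^{r_1}$ and $1+r_2x$ both equal $1$ at $x=0$, and both equal $1/p$ at $x=x_0$.

If $p\le1/2$, then $r_1\ge1$. The first function is convex, so it lies below the second on $[0,x_0]$. Comparing slopes at $0$ gives $r=r_1$, that is, $M(p,p)=p$. If $p>1/2$, then $r_1<1$ and the first function is strictly concave. Hence $r=r_2<r_1<1$ and $M(p,p)>p$. Using Bernoulli's inequality in the second case, we have in both cases
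\begin{equation}\label{eq:chord}
(1+x)^r\le1+r_2x,\qquad0\le x\le x_0.
\end{equation}
Choose $K=rp/(1-p)$. Since $r\le r_1$,
\begin{equation}\label{eq:IKp}
\frac{I_K(p)}p=r\log\frac1{1-p}=\log\frac1{M(p,p)}.
\end{equation}

\emph{Step 2: binary sets.} We show that, for $a\in(0,1)$ and $\delta$ in the range allowed by \eqref{eq:binary},
\begin{equation}\label{eq:coord}
\log\Big(1+\delta\,\frac{\min(a,p)-ap}{p^2}\Big)\ge\frac{\delta\,I_K(a)}p.
\end{equation}
The left-hand side is concave in $\delta$, the right-hand side is linear, and both vanish at $\delta=0$. So only the largest $\delta$ has to be checked.

If $a\ge p$, the largest value is $\delta=p/a$. The left-hand side is then $\log(1/a)=h(a)/a\ge I_K(a)/a$, as required. If $a<p$, the largest value is $\delta=(1-p)/(1-a)$. Put $x=a/(1-a)\le x_0$. The left-hand side is $\log(1+r_2x)$, and the right-hand side is at most
\[
\frac{1-p}{p(1-a)}\,K\,h(1-a)=r\log(1+x).
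\]
So \eqref{eq:chord} proves \eqref{eq:coord}.

By \eqref{eq:binary}, the left-hand side of \eqref{eq:coord} at $(a_i,\delta_i)$ is $\log(G_i(p)/p^2)$. Summing over $i$, and using Lemma~\ref{lem:tensor} and \eqref{eq:IKp}, gives
\begin{equation}\label{eq:logslab}
\sum_{i=1}^d\log\frac{G_i(p)}{p^2}\ge\log\frac1{M(p,p)}.
\end{equation}

\emph{Step 3: general sets.} The logarithm is increasing and concave, so Lemma~\ref{lem:reduce} extends \eqref{eq:logslab} to grid sets. For a Borel down-set, apply it to the sets $A_N$ of \eqref{eq:approx}. Their volumes $p_N$ tend to $p$, we have $G_i^{A_N}(p_N)\to G_i^A(p)$, and $M$ is continuous. \qed

\subsection{The inequality for quantiles}

\begin{lemma}\label{lem:quantile}
Let $A$ be a Borel down-set of volume $p\in(0,1)$, and let $q\in(0,1)$. Let $\zeta_i\in(0,1]$ be the unique solution of $G_i(q\zeta_i)=pq$. Then $\prod_i\zeta_i\le M(p,q)$. If $\prod_i\zeta_i=M(p,q)=p$, then $A=\prod_i[0,\zeta_i]$ up to a null set.
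\end{lemma}

\begin{proof}
Take $K=(1-q)/q$ and $I=I_K$, so that $I(p)/p=\log(1/M(p,q))$. Since $I(s)\le\min(Ks,1-s)$, the slopes of $I$ lie in $[-1,K]$. Hence $\mu=-I''$ is a finite nonnegative measure on $(0,1)$, and
\[
I(a)=\int\big(\min(a,u)-au\big)\,\mu(du).
\]
By \eqref{eq:binary}, Lemma~\ref{lem:tensor} says that binary sets satisfy
\[
I(p)\le\sum_{i=1}^d\int\big(G_i(u)-pu\big)\,\mu(du).
\]
Lemma~\ref{lem:reduce} and \eqref{eq:approx} extend this to all Borel down-sets. By \eqref{eq:fibre}, the $i$-th integral equals $\int I(L_i)\,dz_{-i}$. Let $\bE_A$ denote expectation for a uniform point of $A$, under which $L_i>0$ almost surely. The last display, and the definition of $\zeta_i$ together with \eqref{eq:fibre}, become
\begin{equation}\label{eq:two}
\log\frac1{M(p,q)}\le\sum_{i=1}^d\bE_A\frac{I(L_i)}{L_i},
\qquad
\bE_A\min\Big(\frac1q,\frac{\zeta_i}{L_i}\Big)=1.
\end{equation}

For $a,\zeta\in(0,1]$ we have
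\begin{equation}\label{eq:support}
\frac{I(a)}a\le\log\frac1\zeta+\min\Big(\frac1q,\frac\zeta a\Big)-1,
\end{equation}
with strict inequality if $a\ne\zeta$. Indeed, if $a\ge q\zeta$, use $I(a)/a\le\log(1/\zeta)+\log(\zeta/a)$ and $\log x\le x-1$, which is strict for $x\ne1$. If $a<q\zeta$, use $I(a)/a\le Kh(1-a)/a<K=1/q-1$.

Taking expectations in \eqref{eq:support} and using the second part of \eqref{eq:two} gives $\bE_A[I(L_i)/L_i]\le\log(1/\zeta_i)$. The first part of \eqref{eq:two} then gives $\prod_i\zeta_i\le M(p,q)$. Equality forces $L_i=\zeta_i$ almost everywhere on $A$, for every $i$. In that case $A$ is contained in $\prod_i[0,\zeta_i]$ up to a null set. If also $\prod_i\zeta_i=p$, the two sets have the same volume.
\end{proof}

\section{Proofs of the main results}

\subsection{Comparison with independent constituents}

Under Assumption~\ref{ass:basic} (a), there is a Borel down-set $B\subset[0,1]^d$ such that
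\begin{equation}\label{eq:B}
D=\{U\in B\}\quad\text{almost surely}.
\end{equation}
To see this, note that $X_i=\var_{X_i}(1-U_i)$ almost surely. Let $B_0$ be the set of $u\in(0,1)^d$ with $\Lambda(\var_{X_1}(1-u_1),\dots,\var_{X_d}(1-u_d))\ge\var_Y(\tau)$. Take for $B$ the set of $u\in[0,1]^d$ such that $(\max(u_i,1/n))_{i\le d}\in B_0$ for some $n\ge2$.

\begin{lemma}\label{lem:compare}
Under Assumption~\ref{ass:basic}, there is a Borel down-set $A$ of volume $p$ such that $H_i(u)\ge G_i^A(u)$ for all $i$ and $u$. For independent constituents one can take $A=B$, and then equality holds.
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_d$ be independent and uniform on $[0,1]$. Only the law of $U$ matters, so we may construct $U$ recursively by $U_1=Z_1$ and
\[
U_i=\inf\{u\in[0,1]:\Gamma_i(u\mid U_{<i})\ge Z_i\},\qquad U_{<i}=(U_1,\dots,U_{i-1}).
\]
By Assumption~\ref{ass:basic} (b), each step is nondecreasing in $(U_{<i},Z_i)$. Hence $U=T(Z)$ for a nondecreasing Borel map $T$, and $A=T^{-1}(B)$ is a Borel down-set of volume $p$. In the independent case $T$ can be taken to be the identity. We always have $H_1=G_1^A$.

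Fix $i\ge2$ and $u$. Let $\psi(u_1,\dots,u_i)$ be the probability that the recursion, continued from these first $i$ values, ends in $B$. The function $\psi$ is nonincreasing on $[0,1]^i$, and $\bP(U\in B\mid Z_1,\dots,Z_i)=\psi(U_{<i},U_i)$. Put $\Delta=\one\{U_i\le u\}-\one\{Z_i\le u\}$. If $\Delta=1$ then $U_i\le u$, and if $\Delta=-1$ then $U_i>u$. Therefore $\psi(U_{<i},U_i)\Delta\ge\psi(U_{<i},u)\Delta$, and
\[
H_i(u)-G_i^A(u)=\bE\big[\psi(U_{<i},U_i)\Delta\big]
\ge\bE\big[\psi(U_{<i},u)\Delta\big]
=\bE\big[\psi(U_{<i},u)\big(\Gamma_i(u\mid U_{<i})-u\big)\big].
\]
Both factors in the last expectation are nonincreasing functions of $(Z_1,\dots,Z_{i-1})$, and the second has mean zero. By the inequality of \citet{Harris1960}, two bounded nonincreasing functions of independent variables have nonnegative covariance. So the expectation is nonnegative.
\end{proof}

\subsection{Proof of Theorem~\ref{th:eta}}

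Lemma~\ref{lem:compare} gives $p^2\le G_i^A(p)\le H_i(p)\le p$, so $\eta_i(\tau)\in[1/2,1]$. By \eqref{eq:etaH} and Proposition~\ref{pro:slab},
\[
\sum_{i=1}^d\Big(2-\frac1{\eta_i(\tau)}\Big)\ge\frac{\log M(p,p)}{\log p}.
\]
This is \eqref{eq:sumrule}, and the right-hand side is less than one exactly when $p>1/2$. Model 1 attains the bound for $\tau\ge1/2$, and Model 3 approaches it for $\tau<1/2$. \qed

\subsection{Proof of Theorem~\ref{th:compatible}}

Necessity follows from Theorem~\ref{th:eta}. For sufficiency, put $\theta_i=2-1/\eta_i$. Since $0\le\theta_k\le1\le\sum_j\theta_j$, for each $k$ there is a probability vector $w$ with $w_k=\theta_k$ and $w_j\le\theta_j$ for all $j$. Choose one for each $k$. Let $\mathcal W$ be the set of distinct vectors so obtained, and let $N$ be its cardinality. Then $\max_{w\in\mathcal W}w_i=\theta_i$ for every $i$.

Take independent constituents with the prescribed margins, and define
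\[
Y=-S,\qquad S=\min_{w\in\mathcal W}\ \max_{j:\,w_j>0}U_j^{1/w_j}.
\]
Then $Y$ is nondecreasing in each $X_j$. Its law is continuous, because $S$ always equals one of finitely many continuous variables. So Assumption~\ref{ass:basic} holds.

The event $\{S\le s\}$ says that $U$ lies in one of the boxes $B_w(s)=\prod_j[0,s^{w_j}]$, each of volume $s$. For $w\ne w'$, the intersection $B_w(s)\cap B_{w'}(s)$ has volume $s^{\sum_j\max(w_j,w'_j)}=o(s)$ as $s\downarrow0$. Hence $\bP(S\le s)\sim Ns$, and $\{V\le v\}=\{S\le s_v\}$ almost surely, with $s_v\sim v/N$. Moreover,
\[
|B_w(s_p)\cap\{z_i\le p\}|=\min(p,s_p^{w_i})\,s_p^{1-w_i}\asymp p^{2-w_i}.
\]
Therefore $H_i(p)\asymp p^{2-\theta_i}$, which gives $\eta_i(\tau)\to\eta_i$.

Now suppose that $\theta_i<1$, and let $v\downarrow0$ with $u=O(v)$. Eventually $u\le s_v^{w_i}$ for all $w\in\mathcal W$. Then $\bP(U_i\le u,V\le v)$ is $u$ times the volume of the union of the boxes $\prod_{j\ne i}[0,s_v^{w_j}]$. Let $N_i\ge1$ be the number of $w\in\mathcal W$ with $w_i=\theta_i$. The corresponding boxes have volume $s_v^{1-\theta_i}$, while their pairwise intersections and all the other boxes have volume of smaller order. Thus
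\[
\bP(U_i\le u,\,V\le v)\sim c_i\,u\,v^{1-\theta_i},\qquad c_i=N_iN^{\theta_i-1}.
\]
Taking $(u,v)=(x/t,y/t)$ gives the stated limit $C_i$. Taking $(u,v)=(xp^{1+\theta_i},p)$ gives $H_i(xp^{1+\theta_i})/p^2\to c_ix$ for every $x>0$. By \eqref{eq:xiH} and monotonicity of $H_i$, this yields $\xi_i(\tau)\sim p^{\theta_i}/c_i$. \qed

\subsection{Proof of Theorem~\ref{th:covar}}

(a) Take $A$ from Lemma~\ref{lem:compare} and the $\zeta_i$ from Lemma~\ref{lem:quantile}, so that $\prod_i\zeta_i\le M(p,q)$. Let $0<s\le q$. By Lemma~\ref{lem:compare}, \eqref{eq:xiH} and the concavity of $G_i$,
\[
G_i\big(s\,\xi_i(\tau,1-s)\big)\le H_i\big(s\,\xi_i(\tau,1-s)\big)=ps=\frac sq\,G_i(q\zeta_i)\le G_i(s\zeta_i).
\]
Since $ps<p$ and $G_i$ is strictly increasing until it reaches $p$, we obtain $\xi_i(\tau,1-s)\le\zeta_i$. Hence
\[
\covar_{X_i|Y}(\tau,1-s)\ge\var_{X_i}(1-s\zeta_i),\qquad0<s\le q.
\]
The case $s=q$ gives the assertions on $\xi_i$ and CoVaR. The conditional law of $X_i$ given $D$ is continuous, so
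\[
\coes_{X_i|Y}(\tau,\alpha)=\frac1q\int_0^q\covar_{X_i|Y}(\tau,1-s)\,ds
\ge\frac1q\int_0^q\var_{X_i}(1-s\zeta_i)\,ds=\es_{X_i}(1-q\zeta_i).
\]
The last assertion follows because $M(p,p)=p$ for $p\le1/2$.

(b) In Model 1 the product equals $p$ for every $d$. In Model 3 it tends to the second entry in \eqref{eq:M}. Together with (a), this identifies the supremum.

(c) For independent constituents we have $A=B$ and $H_i=G_i$, so $\xi_i(\tau,\alpha)=\zeta_i$. If the product equals $p$, Lemma~\ref{lem:quantile} shows that $B$ is a box up to a null set. Conversely, if $D=\bigcap_i\{U_i\le a_i\}$ almost surely, then $\prod_ia_i=p$ and $H_i(u)=p\min(1,u/a_i)$, so $\xi_i(\tau,\alpha)=a_i$. \qed

\subsection{Proof of Proposition~\ref{pro:weak}}

Let $B$ be as in \eqref{eq:B}.

(a) Choose $m_i\in(0,1)$ with $H_i(m_i)=p/(2d)$. Then $\bP(D,\ U_i>m_i\text{ for all }i)\ge p/2$. So $B$ contains the box $\prod_i[0,m_i]$, and \eqref{eq:puod} gives $\prod_im_i\le p$.

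Put $\lambda_i=H_i(p)/p^2$. By assumption $H_i(u)/u$ is nonincreasing, and $H_i(1)=p$. Hence $\lambda_i\ge1$ and $\xi_i(\tau)\le1$. If $m_i\ge p$ for all $i$, then $\lambda_i\ge1/(2dm_i)$ for all $i$. If $m_j<p$ for some $j$, then $\lambda_j\ge1/(2dp)$. In both cases
\[
\prod_i\lambda_i\ge\frac{(2d)^{-d}}p,
\]
which is the second assertion, by \eqref{eq:etaH}. Comparing $H_i(u)/u$ at $u=p\xi_i(\tau)$ and at $u=p$ gives $\xi_i(\tau)\le1/\lambda_i$, which yields the first.

(b) Let $b=\sup\{v:(p/2,v)\in B\}$, with $\sup\emptyset=0$. Every point of $B$ has $u_1\le p/2$ or $u_2\le b$. Hence $\bP(D,\,U_2\le b)\ge p/2$, and in particular $b\ge p/2$. Also $[0,p/2]\times[0,b)\subset B$, so \eqref{eq:puod} gives $H_1(p)\ge pb/2\ge p^2/4$. Thus $\eta_1\ge1/2$, and by symmetry $\eta_2\ge1/2$.

If $\eta_1=1$, the inequality $\eta_1(1+\eta_2)\ge1$ is trivial. Otherwise put $s=2b$. As $p\downarrow0$,
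\[
p\le s\le4H_1(p)/p=p^{1/\eta_1-1+o(1)}\to0.
\]
Since $D=\{V\le p\}$ almost surely,
\[
\frac p2\le\bP(U_2\le s,\,V\le s)=s^{1/\eta_2+o(1)}\le p^{(1/\eta_1-1)/\eta_2+o(1)}.
\]
Therefore $1/\eta_1-1\le\eta_2$, that is, $\eta_1(1+\eta_2)\ge1$. The other inequality follows by symmetry. With $\eta=\max(\eta_1,\eta_2)$ we get $\eta(1+\eta)\ge1$, which means $\eta\ge(\sqrt5-1)/2$. \qed

\end{document}
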